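# Storage Capacity and Resonant Breakdown of Associative Memory with Long Delay Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synaptic delays are believed to raise the storage capacity of a sequential associative memory in proportion to the delay length $L$. This belief rests on mean-field theories in which the number of neurons $N$ tends to infinity first. We solve the correlation learning network rigorously when $L$ tends to infinity first. We assume that the delay strengths are nonnegative and vanish below a fixed fraction of $L$, that the thresholds carry Gaussian noise of fixed but arbitrarily small amplitude, and that recall starts from the first $L$ stored patterns.

For every $N$, including $N=1$, we obtain exact macrodynamical equations that hold along the whole stored sequence. Letting $N\to\infty$ afterwards, we determine the capacity for recalling the whole sequence with overlap above $\operatorname{erf}(1/\sqrt2)\approx0.68$. It is limited by two mechanisms. One is the disappearance of the steady state. The other is a resonance at rare frequencies, which mean-field theory does not see and which ends recall at an explicit time.

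For equal strengths, the capacity tends to $0.1865L$ as the noise and the shortest relative delay tend to zero, whereas the published value is $0.195L$. For strengths proportional to $l^{-\beta}$ with $0<\beta<1/2$, the ratio of the capacity to the steady state prediction tends to zero with the shortest relative delay.

*Key words*: sequential associative memory, delay, storage capacity, resonance, statistical neurodynamics

## 1. Introduction

A network with asymmetric correlation learning can store a sequence of patterns. Without delays, the statistical neurodynamics and the path integral method give a capacity of $0.269$ patterns per neuron (Amari, 1988; Düring et al., 1998; Kawamura & Okada, 2002).

Delay elements supply more synapses without more neurons (Fukushima, 1973). Yanai and Kim (1993) derived macrodynamical equations for such a network. Miyoshi, Yanai and Okada (2002) solved their steady state and obtained the capacity $\alpha_C=0.195L$ for large $L$.

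These theories let $N\to\infty$ with the delay and the time fixed, which leaves two questions open. The first is what happens when the delay lines, rather than the neurons, are the large resource. The second is whether the sequence is recalled to its end, since a fixed number of steps covers a vanishing fraction of it.

The extreme case of the first question is a single channel with a long memory, as in the holographic model of Longuet-Higgins (1968). For one neuron, Schröder et al. (1996) computed two moments of the input in one step of recall and assumed that this input is Gaussian. We know of no theory of the subsequent dynamics. The coupling matrix is block Toeplitz, it is a function of the signal being recalled, and its norm is unbounded as $L\to\infty$. It therefore lies outside the universality theorems for iterations with structured matrices (Dudeja et al., 2023; Gorini et al., 2026).

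In this paper we answer both questions, for positive threshold noise and a shortest delay proportional to $L$. We first derive exact macrodynamical equations for each finite $N$ (Theorem 1). We then let $N\to\infty$ and find how long recall lasts (Theorem 2). The finite-size corrections are of order $N^{-2}$ at any fixed time, but they become exponentially large after a number of steps of order $NL$. This is also the order of the sequence length, so they enter the storage capacity (Theorem 3).

The proofs use several earlier ideas. Tree expansions of iterations, and the Gaussian behavior of tree diagrams, come from Bayati et al. (2015) and Jones and Pesenti (2024). Power counting for Fourier-type matrices appears in Parisi and Potters (1995) and Gorini et al. (2026). Separating the linear part of the output is the idea of orthogonal message passing (Ma & Ping, 2017). It is also known that a single delayed neuron tends to lock onto a Fourier component of its weights (Kanter et al., 1995).

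## 2. Model of network with long delay lines

The network stores patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ with independent unbiased components. It starts from the optimum initial condition $x^t=\xi^t$, $1\le t\le L$. For $L<t\le P$ it evolves by

$$x_i^t=\operatorname{sgn}(u_i^t+T\zeta_i^t),\qquad u^t=\sum_{l=1}^LJ^lx^{t-l}.\tag{1}$$

Here $T>0$, and the $\zeta_i^t$ are independent standard Gaussian variables. Correlation learning gives

$$J^l=\frac{c_l}{N}\,\Xi(l),\qquad \Xi(l)=\sum_\mu\xi^\mu(\xi^{\mu-l})^*,\tag{2}$$

where both pattern indices lie in $[1,P]$ and $*$ is the conjugate transpose. We scale the strengths and the sequence length as

$$c_l=\frac{c(l/L)}{L},\qquad P=\lfloor pL\rfloor,\qquad p=aN>1.\tag{3}$$

The loading rate $\alpha=P/N$ is thus asymptotically $aL$. The *profile* $c\ge0$ is continuous on $[r_0,1]$, vanishes elsewhere, and has integral one. We assume $0<r_0<1$.

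This is the model of Miyoshi et al. (2002) with two restrictions, namely $T>0$ and $r_0>0$. Both parameters may be arbitrarily small. We measure time by $\tau=t/L$.

## 3. Macroscopic dynamics for a finite number of neurons and discussion

The order parameters are defined through a linear network. Let $\tilde\xi_i^t,\tilde\zeta_i^t$ be independent standard complex Gaussian variables, and build $\tilde\Xi,\tilde J$ from $\tilde\xi$ by (2). For bounded nonnegative functions $A,U,D$, evaluated at $t/L$, put

$$\tilde u^t=\sum_l\tilde J^l\tilde x^{t-l},\qquad \tilde x^t=A\tilde\xi^t+U\tilde u^t+\sqrt D\,\tilde\zeta^t.\tag{4}$$

On $[0,1]$ we set $m=A=1$ and $U=D=0$. For $\tau>1$ and $t=\lfloor\tau L\rfloor$, the signal and the cross-talk variance are

$$s(\tau)=\lim_{L\to\infty}E\,\tilde u_i^t\overline{\tilde\xi_i^t},\qquad \sigma^2(\tau)=\lim_{L\to\infty}E|\tilde u_i^t|^2-s(\tau)^2.\tag{5}$$

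We now evaluate these limits. Iterating (4) gives $\tilde u=\sum_k\tilde u_{(k)}$, where $\tilde u_{(k)}$ has $k$ factors $\tilde\Xi$ and $1\le k\le p/r_0$. A list of scaled delays $l=(l_1,\dots,l_k)$, with sum $|l|$, has weight

$$w_\tau(l)=\prod_{e=1}^kc(l_e)\prod_{e=1}^{k-1}U(\tau-l_1-\dots-l_e).\tag{6}$$

The inner product of $\tilde u_{(k)}$ and $\tilde u_{(k')}$ is a sum of traces of $n=k+k'+1$ matrices, which we call *items*. In order, they are:

- $k$ factors $\tilde\Xi$ with delays $r_e=l_1,\dots,l_k$;
- an item $\star$, the outer product of the two source terms $A\tilde\xi+\sqrt D\tilde\zeta$;
- $k'$ factors $\tilde\Xi$ with delays $r_e=-l'_{k'},\dots,-l'_1$.

Let $\gamma$ be the cyclic permutation of the items in this order, and let $\#$ count cycles. A Gaussian pairing matches the row vector of each item $e$ with the column vector of an item $\pi(e)$. The neuron indices then contribute $N^{\#(\gamma^{-1}\pi)}$. Along a cycle $Z$ of $\pi$, the scaled pattern index performs a walk with steps $-r_e$.

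If $\star\notin Z$, this walk must close and may be translated freely inside $[0,p]$. These cycles contribute

$$\Delta_\pi=\prod_{Z\not\ni\star}\bigl(p-\text{width of the walk}\bigr)_+\,\delta\Bigl(\sum_{e\in Z}r_e\Bigr),$$

where $\delta$ is the Dirac function. The walk of the remaining cycle starts at $\tau-|l'|$. Let $\chi_\pi$ indicate that it stays in $[0,p]$. We obtain

$$s^2+\sigma^2=\sum_{k,k'}\int w_\tau(l)w_\tau(l')\sum_\pi N^{\#(\gamma^{-1}\pi)-n}\Delta_\pi B_\pi\,dl\,dl',\tag{7}$$

$$B_\pi=A(\tau-|l|)A(\tau-|l'|)\chi_\pi+\mathbf 1_{\pi(\star)=\star}\,D(\tau-|l|).$$

The signal is the case $k'=0$. All delays are then positive, so $\pi$ must be a single cycle, and

$$s=\sum_kH_k\int w_\tau(l)A(\tau-|l|)\,dl,\qquad H_k=\sum_{(k+1)\text{-cycles }\pi}N^{\#(\gamma^{-1}\pi)-k-1}.\tag{8}$$

The terms of (7) in which just one pair joins $\tilde u$ to its conjugate sum to $s^2$, and each of them has a single cycle. All terms are nonnegative. Hence those with at least two cycles sum to at most $\sigma^2$.

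Put $M(b)=\operatorname{erf}(b/\sqrt2)$ and $h(b)=bM'(b)$. The equations are closed by

$$b=\frac{s}{\sqrt{\sigma^2+T^2}},\quad m=M(b),\quad U=\frac{h(b)}s,\quad A=m-Us,\quad D=1-m^2-U^2\sigma^2.\tag{9}$$

Concavity of $M$ gives $0\le A\le1$, and Bessel's inequality gives $T^2U^2\le D\le1$.

The right sides of (7) and (8) involve only times up to $\tau-r_0$, so the equations have a unique solution. The discontinuities of the integrands lie on null sets of the subspaces selected by $\Delta_\pi$. By induction in steps of length $r_0$, the Riemann sums in (5) converge and the solution is continuous on $(1,p)$.

**Theorem 1.** *Fix $N\ge1$, $p>1$, $T>0$ and a profile. For $1\le\tau_1<\tau_2\le p$, the network (1) satisfies*

$$\frac1{NL}\sum_{\tau_1L<t\le\tau_2L}\ \sum_{i=1}^N\xi_i^tx_i^t\longrightarrow\int_{\tau_1}^{\tau_2}m(\tau)\,d\tau$$

*in probability as $L\to\infty$, where $m$ solves (7)–(9).*

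The proof is in Appendix A. For example, when $1<\tau<1+r_0$ we have $s=1$ and

$$\sigma^2=\frac1N\int(p-r)c(r)^2dr+\frac1{N^2}\iint_{r+r'<\tau}c(r)c(r')\,dr\,dr'.$$

The last term is the counterpart of the extra noise found for one neuron by Schröder et al. (1996).

## 4. Steady state, lifetime of recall and storage capacity

### 4.1 Results and discussion

We now let $N\to\infty$ with $a$ fixed, and assume $T<M(1)$. Let $C(\lambda)=\int c(r)e^{-\lambda r}dr$. For $0\le U<1$ put

$$g(U)=\Bigl\|\sum_{k\ge1}U^{k-1}c^{*k}\Bigr\|_2^2=\int\frac{|C(i\nu)|^2}{|1-UC(i\nu)|^2}\frac{d\nu}{2\pi}.\tag{10}$$

The series also defines $g$, possibly infinite, for $U\ge1$. The mean-field steady state is given by (9) with $s=m$ and $\sigma^2=ag(U)$. Equivalently,

$$a=\varphi(b):=\frac{M(b)^2/b^2-T^2}{g\bigl(h(b)/M(b)\bigr)}.\tag{11}$$

Let $a_S=\max_{b\ge1}\varphi(b)$. For $0<a\le a_S$, let $b_*$ be the largest solution of (11), and set $m_*=M(b_*)$ and $U_*=h(b_*)/m_*$. The function $h/M$ decreases from one to zero, so $U_*$ increases strictly with $a$.

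The function $h$ has a single maximum, at $b=1$. Let $b_-\le1$ solve $h(b_-)=h(b_*)$, and put $m_-=M(b_-)$.

To describe the resonance, put $I(y)=y-1-\log y$ and

$$\Lambda(x,q,\lambda)=-a\int\log\bigl(1-q|R(\lambda+i\nu)|^2\bigr)\frac{d\nu}{2\pi},\qquad R=\frac{xC}{1-xC}.\tag{12}$$

We set $\Lambda=\infty$ unless $xC(\lambda)(1+\sqrt q)<1$. For $0<U<1$ define

$$\Psi(\kappa;a,U)=\sup_{y>0,\ 0\le q<1}\Bigl\{\inf_{\lambda\ge0}\bigl[\Lambda(Uy,q,\lambda)+2\lambda\kappa\bigr]-2I(y)+\log(1-q)\Bigr\},\tag{13}$$

$$\kappa_*(a)=\inf\{\kappa>0:\Psi(\kappa;a,U_*(a))>0\}.\tag{14}$$

Taking $(y,q)=(1,0)$ shows that $\Psi\ge0$. The power series of $\Lambda$ in $x$ and $q$ has nonnegative coefficients. Hence $\Psi$ is nondecreasing in all three arguments, and $\kappa_*$ is nonincreasing.

**Theorem 2 (lifetime).** *We have $0<\kappa_*(a)<\infty$ for $0<a\le a_S$. The following hold for all sufficiently large $N$.*

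1. *If $a<a'<a_S$ and $\kappa<\kappa_*(a')$, then $m(\tau)\ge m_*(a')$ for all $\tau\le\min(\kappa,a)N$.*
2. *If $a\le a_S$ and $\kappa_*(a)<\kappa\le a$, then $m$ falls to $m_-(a)$ by time $\kappa N$.*
3. *If $a>a_S$, then $m$ falls to $M(1)$ by a time that does not depend on $N$.*

Thus, except for at most countably many loads $a<a_S$, the recalled fraction of the sequence tends to $\min\{1,\kappa_*(a)/a\}$. We say that the sequence is *recalled* if $\inf_{\tau<p}m(\tau)>M(1)=0.6827\ldots$

**Theorem 3 (capacity).** *Let*

$$a_C=\sup\{a<a_S:\ \kappa_*(a)>a\}>0.$$

*If $a<a_C$, the sequence is recalled for all large $N$. If $a>a_C$, recall fails for all large $N$. In this sense $\alpha_C=a_CL$.*

**Corollary 4.**

1. *Let $c$ be constant on $[r_0,1]$. For small $r_0$ and $T$ we have $a_C=a_S$. As $r_0,T\to0$,*
$$a_C\longrightarrow\max_{b\ge1}\frac{M(b)\bigl(M(b)-h(b)\bigr)}{b^2}=0.1865\ldots$$
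2. *For each $\theta\in(0,1)$ there is a constant $K(\theta,T)$ with the following property. For any profile, if $K/\sup_{\lambda>0}\lambda C(\lambda)<\kappa\le a$, then $m$ falls to $\theta$ by time $\kappa N$ for all large $N$.*
3. *Let $c(r)\propto r^{-\beta}$ on $[r_0,1]$, with $0<\beta<1/2$ and $T$ fixed. As $r_0\to0$, we have $a_C=O(r_0^\beta)$, while $a_S$ stays bounded away from zero.*

The value $0.195$ arises when $|1-UC|^{-2}$ in (10) is replaced by $(1+2U\operatorname{Re}C)/(1-U^2|C|^2)$, as in the steady state equations of Miyoshi et al. (2002). The two expressions agree only to first order in $U$.

The following picture, which is not used in the proofs, explains the second mechanism. At a fraction $e^{-NI(Y)}$ of all frequencies, the stored sequence has $Y$ times its usual power. The network amplifies such a frequency at the rate $\lambda$ given by $UYC(\lambda)=1$. These frequencies are negligible until $e^{2\lambda\tau}$ compensates for their rarity. Formula (13) optimizes over all fluctuations of this kind.

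### 4.2 Estimates on the signal and the noise

Let $G(\tau,\tau')=\sum_k\int w_\tau(l)\,\delta(\tau-\tau'-|l|)\,dl$. Call a term of (7) *outer* if, for some $j,j'\ge1$, the first $j$ and the last $j'$ items form a cycle that avoids $\star$ and follows the order of $\gamma$.

Removing this cycle leaves an arbitrary term of $E|\tilde x(\tau')|^2=m^2+U^2\sigma^2+D=1$. The outer terms therefore sum to

$$\int_0^\tau\Bigl(a-\frac{\tau-\tau'}N\Bigr)G(\tau,\tau')^2d\tau'\ \le\ \sigma^2(\tau).\tag{15}$$

**Lemma 5.** *Uniformly in $\tau$, we have $0\le s-c*m\le\varepsilon_N(s+\sigma)$, where $\varepsilon_N\to0$.*

*Proof.* Inserting a new item directly after $\star$ in both $\pi$ and $\gamma$ preserves the power of $N$. Hence $H_k\ge H_{k-1}$, where $H_0=1$. Also $H_k\to1$ for fixed $k$.

Since $m=A+Us$, the function $c*m$ is given by (8) with $H_{k-1}$ in place of $H_k$. This proves the first inequality. For the second, it suffices to bound the part $s_{\ge K}$ of (8) with $k\ge K$.

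Let $K'=\min(K,\tau)$ and $Y=(NL)^{-1}\sum_{1\le r<K'L}\tilde\Xi(r)\tilde\xi^{t-r}$. As $L\to\infty$, the pairing rule gives

$$EY_i\overline{\tilde\xi_i^t}=K',\qquad E|Y_i-K'\tilde\xi_i^t|^2\le aK+K^2/N^2.$$

Now expand $E\tilde u_i^t\overline{Y_i}$, and call the item of $Y$ by the name $\circ$. Each cycle $(\star,e_1,\dots,e_k)$ of (8) gives a term $(\star,\circ,e_1,\dots,e_k)$, and these terms sum to $K's$.

If $k\ge K$, it also gives the terms $(\circ,e_1,\dots,e_j)(\star,e_{j+1},\dots,e_k)$ for $1\le j\le K$. Each differs from the previous term by a transposition. It therefore loses at most a factor $N$, and it gains at least $p-K$ from $\Delta_\pi$. All these terms are distinct. The Cauchy–Schwarz inequality gives

$$K(a-K/N)\,s_{\ge K}\le E\tilde u_i^t\overline{Y_i}-K's\le\sigma\sqrt{aK+K^2/N^2}.$$

Let $N\to\infty$ and then $K\to\infty$. ∎

The next proposition is proved in Appendix B. Its constants do not depend on $N$ or $\tau$.

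**Proposition 6.**

1. *Suppose $0<U_0<U_1<1$ and $\Psi(\kappa;a,U_1)=0$. If $\tau\le\kappa N$ and $U\le U_0$ on $[0,\tau-r_0]$, then $\lim_LE|\tilde u_{(k),i}^t|^2\le Ke^{-\varepsilon k}$ for all $k$, with $\varepsilon>0$.*
2. *Suppose $\Psi(\kappa;a,U_0)>0$ and $\kappa'>\kappa$. If $U\ge U_0$ on $[\tau-\kappa'N,\tau]$, then $\sigma^2(\tau)\ge e^{\varepsilon N}$ for large $N$, with $\varepsilon>0$.*

### 4.3 Proofs of the results

*Proof of Theorem 2.* For $\lambda_0>0$ put $Y=1/(UC(\lambda_0))$. In (13), choose $y=(Y+1)/2$ and $\sqrt q=(Y-1)/(Y+1)$. Then $\Lambda$ is finite only for $\lambda>\lambda_0$, and $2I(y)-\log(1-q)=I(Y)$. Thus

$$\Psi(\kappa;a,U)\ge2\lambda_0\kappa-I\bigl(1/(UC(\lambda_0))\bigr),\tag{16}$$

so $\kappa_*<\infty$.

Near $(y,q)=(1,0)$, take $\lambda=0$. The expression in (13) is then nonpositive, because $\partial_q\Lambda=aU_*^2g(U_*)\le2/\pi$ at that point. Outside this neighborhood, $2I(y)-\log(1-q)\ge\varepsilon(1+y)$. There we take $\lambda=K+y/r_0$, with $K$ so large that $\Lambda\le\varepsilon/2$. The expression is again nonpositive for small $\kappa$, so $\kappa_*>0$.

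*Part 1.* Choose $a_0\in(a,a')$, with steady state $(b_0,m_0,U_0)$. Then $b_0>1$, and Proposition 6(1) applies with $U_1=U_*(a')$. We prove $m\ge m_0$ and $U\le U_0$ by induction in time steps of length $r_0$.

Suppose these bounds hold up to $\tau-r_0$. By Proposition 6(1), the terms of (7) with $\max(k,k')>K$ have a sum that is uniformly small for large $K$.

For bounded $k,k'$ we use the inequality $\#\pi+\#(\gamma^{-1}\pi)\le n+1$. Equality holds exactly when the cycles of $\pi$ are noncrossing and follow the order of $\gamma$ (Biane, 1997). Since $p=aN$, all other terms tend to zero.

A cycle avoiding $\star$ needs delays of both signs, so it has items on both sides of $\star$. Noncrossing cycles of this kind are nested. Hence a surviving term either has $\pi=\gamma$ or is outer. Terms of the first kind sum to at most $s^2$, and by (15) those of the second kind sum to at most $ag(U_0)$. Therefore, uniformly in $\tau$,

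$$\sigma^2\le ag(U_0)+o(1)<a_0g(U_0).$$

Lemma 5 gives $s\ge m_0$. Thus $b\ge b_0$, $m\ge m_0$ and $U=h(b)/s\le U_0$. This completes the induction, and $m_0\ge m_*(a')$.

*Parts 2 and 3.* Suppose that $b>\beta_0>0$ on $(1,\tau_N]$ along a sequence of $N$ with $\tau_N\to\infty$. Then $\sigma\le s/\beta_0$, so Lemma 5 gives $s=c*m+o(1)$. In particular, $s$ and $\sigma$ are bounded. Put

$$\bar b=\lim_{K\to\infty}\limsup_N\sup_{K\le\tau\le\tau_N}b(\tau),\qquad \underline U=\lim_{K\to\infty}\liminf_N\inf_{K\le\tau\le\tau_N}U(\tau).$$

From (9), (15) and the shape of $h$,

$$\bar b^2\bigl(ag(\underline U)+T^2\bigr)\le M(\bar b)^2,\qquad \underline U\ge\frac{\min\{h(\beta_0),h(\bar b)\}}{M(\bar b)}.\tag{17}$$

If $\beta_0=1$, these imply $a\le\varphi(\bar b)\le a_S$. This proves part 3.

For part 2, take $\beta_0=b_-$ and $\tau_N=\kappa N$. If $\bar b>b_*$, then (17) again gives $a\le\varphi(\bar b)$, contrary to the definition of $b_*$. Hence $\bar b\le b_*$, and (17) gives $\underline U\ge U_*$.

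Choose $\kappa_1\in(\kappa_*,\kappa)$. Varying $U$ in (13) with $Uy$ fixed shows that $\Psi(\kappa_1;a,U_0)>0$ for some $U_0<U_*$. Proposition 6(2) now contradicts the boundedness of $\sigma$. ∎

*Proof of Theorem 3.* Since $\kappa_*$ is positive and nonincreasing, $a_C>0$. If $a<a_C$, there is $a'\in(a,a_S)$ with $\kappa_*(a')>a'$, and part 1 of Theorem 2 applies with $\kappa=a$. If $a_C<a\le a_S$, monotonicity gives $\kappa_*(a)<a$, and part 2 applies. Part 3 covers $a>a_S$. ∎

*Proof of Corollary 4.* (1) For the constant profile with $r_0=0$, we have $\operatorname{Im}(1/C(i\nu))=\nu/2$. The Fourier transform $\hat G$ of $G=\sum U^{k-1}c^{*k}$ therefore satisfies $|\hat G|^2=-2\operatorname{Im}\hat G/\nu$. Integrating over $\nu$ gives $g(U)=\int G=1/(1-U)$.

Hence $\varphi$ converges, locally uniformly, to $M(M-h)/b^2$, and $\varphi\le b^{-2}$ controls large $b$. The limit has its maximum $0.1865\ldots$ at $b=1.65\ldots$, where $h/M=0.373\ldots$ For small $r_0$ and $T$ we thus have $a\le0.19$ and $U_*\le0.38$ whenever $a\le a_S$. It remains to show that $\Psi(1/4;a,U_*)=0$, for then $\kappa_*>a$.

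Put $x=U_*y$. Expanding the logarithm in (12), and using Parseval's identity, gives

$$\Lambda\le-a\,\frac{\int c^2e^{-2\lambda r}dr}{C(\lambda)^2}\log\bigl(1-qR(\lambda)^2\bigr)\le-a\Bigl(2+\frac\lambda2\Bigr)\log\bigl(1-qR(\lambda)^2\bigr)$$

for $r_0\le1/2$. Also $C(\lambda)\le\min\{1/\lambda,\,1/(1+\lambda/2)\}$.

- If $y\le4$, take $\lambda=(4x-2)_+$. Then $R(\lambda)\le1$ and $\Lambda\le-\log(1-q)$. Moreover $\lambda/4\le(0.38y-0.5)_+\le I(y)$.
- If $y>4$, take $\lambda=3x$. Then $R(\lambda)\le1/2$ and $\Lambda+\lambda/2\le0.11+0.61y\le2I(y)$.

In both cases the expression in (13) is nonpositive.

(2) While $m>\theta$, Lemma 5 gives $s\le2$ for large $N$. Hence $M^{-1}(\theta)<b\le2/T$, and so $U\ge U_0(\theta,T)>0$. By (16), $\Psi(\kappa;a,U_0)>0$ as soon as $\kappa>1/(2U_0\lambda C(\lambda))$ for some $\lambda$. Proposition 6(2) then contradicts $\sigma\le s/b$.

(3) At $\lambda=1/r_0$, the quantity $\lambda C(\lambda)$ is at least a constant times $r_0^{-\beta}$, so (2) bounds $a_C$. On the other hand, $g(U)\le\|c\|_2^2/(1-U)^2$, and $\|c\|_2$ stays bounded. Hence $a_S\ge\varphi(1)$ stays bounded below. ∎

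## 5. Conclusions

For positive threshold noise and a shortest delay proportional to $L$, the delayed associative memory has exact macrodynamical equations at every finite $N$ as $L\to\infty$. When $N$ then grows, these equations determine the lifetime of recall and the capacity for the whole sequence. A stable steady state is not sufficient for recall, because rare frequencies may grow before the sequence ends. This does not lower the capacity for equal strengths with small $r_0$ and $T$, but it can lower it by an arbitrarily large factor for decaying strengths.

The cases $T=0$ and $r_0=0$ are reached here only as limits of the formulas. We have not treated the opposite order of limits, or cyclic sequences. For cycles, we expect the same resonance to end recall after finitely many laps at every positive load.

## Appendix A. Derivation of the macrodynamical equations

In this appendix $N$ is fixed. Time labels are integers of modulus at most $2P$, and we extend $\xi$ and $\zeta$ independently to all labels. Restrictions on ranges are imposed by indicator weights.

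### A.1 Diagrams

A *diagram* is a finite connected bipartite multigraph whose vertices are *sites* and *nodes*. One site is the *root*.

Each site carries a bounded deterministic function of its label, and some *legs*. A leg stands for one of the sequences $\xi_i$ or $\zeta_i$, evaluated at that label. The *valence* of a site is its degree plus its number of legs. It must be even except at the root. A *leaf* is a nonroot site with degree one and one leg.

Each node has even degree $d$ and carries a deterministic function of the adjacent labels $t_1,\dots,t_d$. There are two kinds:

- A *sharp* node has a function of size $O(L^{1-d/2})$, supported on $\sum\epsilon_et_e=0$, where the signs $\epsilon_e=\pm1$ sum to zero.
- A *diffuse* node has a function of size $O(L^{-d/2})$.

To obtain the value $Z_\Gamma(t)$, give the root the label $t$, multiply all these functions by the Wick product of the legs, and sum over the other labels.

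Wick products are generated by $e^{\theta\cdot X}/Ee^{\theta\cdot X}$. They obey the following rule (Giraitis & Surgailis, 1986). A product of Wick products is a sum over the ways to group some variables into blocks, with no block inside a single factor. Each block contributes its cumulant, and the remaining variables form one Wick product. The expectation keeps only the terms in which no variable remains.

Here a cumulant vanishes unless its block has even size and all its variables coincide. A block therefore identifies the sites of its legs and removes those legs. We call this *gluing*.

We simplify diagrams by two moves.

- **(a)** Sum over the label of a nonroot site of degree two without legs. This merges its adjacent nodes. Two distinct sharp nodes give a sharp node, since at most one label contributes. Two edges of one sharp node give a sharp node if their signs differ, and a diffuse node otherwise. Any case involving a diffuse node gives a diffuse node.
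- **(b)** Delete a sharp node of degree two and identify its adjacent sites.

A diagram is *reduced* if neither move applies. A *folding* is a graph homomorphism onto a tree under which every edge has exactly two preimages.

**Lemma A1.** *A diagram without legs has value $O(1)$, uniformly in $t$. Its value is $O(L^{-1/2})$ unless the moves reduce it to the root alone. In that case it has a folding.*

*Proof.* Reduce the diagram. Bounding every summand absolutely gives the power of $L$

$$\#\{\text{nonroot sites}\}+\#\{\text{sharp nodes}\}-\tfrac14\sum_v\deg v\le-\tfrac14\deg(\text{root}),$$

because nonroot sites and sharp nodes now have degree at least four. The root has even degree, which proves both bounds.

Each move deletes a vertex of degree two and identifies its neighbors. To undo a move, attach a new end vertex to the tree. This constructs the folding. ∎

In particular, all moments of $Z_\Gamma(t)$ are bounded. We write $v\approx v'$ if all moments of $v(t)-v'(t)$ tend to zero uniformly in $t$. For sums of diagrams it suffices to check the second moment.

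**Lemma A2.** *Identify the roots of several reduced diagrams and glue all their legs, with no block inside one diagram. Any folding of the result is injective on each diagram, and each of them is then a tree. Consequently $Z_\Gamma\approx0$ if $\Gamma$ is reduced and has a cycle or a diffuse node.*

*Proof.* Suppose that both preimages of a tree edge belong to one diagram $\Gamma$. No other diagram can then reach the part of the tree beyond that edge, as seen from the root. Take an end vertex in that part. Its preimage is a single vertex of degree two, which comes from $\Gamma$ alone. No leg was glued there, because every block meets a second diagram. So a move applies to $\Gamma$, which is a contradiction.

The folding is therefore injective on the edges of $\Gamma$. Since a tree has no closed trail, it is also injective on vertices, and $\Gamma$ is a tree. The last assertion follows by expanding $EZ_\Gamma^2$, since no sequence of moves removes all diffuse nodes. ∎

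### A.2 Gaussian inputs and fresh outputs

We need three classes of objects.

A *planted tree* is a tree diagram whose root has degree one and no legs, and whose nodes are sharp of degree at least four. Every other site is a leaf or has valence at least four, and has at most one $\xi$-leg. A *planted vector* is a finite sum of values of planted trees.

A *join* is formed by identifying the roots of $k\ge2$ planted trees or single $\zeta$-legs, and adding one $\xi$-leg at the root if $k$ is even. A *fresh vector* is a finite sum of values of joins and single $\zeta$-legs.

A *filter* is a finite sum of random matrices $F(t,t')$, each given by one sharp node adjacent to $t$, to $t'$ and to some $\xi$-leaves. Here the legs are multiplied in the ordinary way. Filters are closed under products and transposes. They include bounded diagonal matrices and the matrices $\mathcal J_{ij}(t,t')=J_{ij}^{t-t'}$.

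**Lemma A3.**

1. *At a given label $t$, the joint moments of planted vectors, $\xi^t$ and $\zeta^t$ agree up to $o(1)$ with those obtained by making the planted vectors centered Gaussian and independent of $(\xi^t,\zeta^t)$.*
2. *The value of a join is $\approx$ the Gaussian Wick product of its $k$ factors, multiplied by its $\xi$-leg if it has one.*
3. *If $F$ is a filter and $f$ is fresh, then $Ff\approx\bar Ff+z$, where $\bar F(t)=EF(t,t)$ and $z$ is planted.*
4. *$F\xi_j$ is $\approx$ a planted vector plus a combination of the $\xi_i$ with bounded deterministic weights.*

*Proof.* (1) By Lemma A2, a folding embeds each planted tree in one branch at the root. The first edge of a branch has two preimages. So the trees pair off, blocks stay within these pairs, and legs at the root are glued only to each other.

(2) Expand the ordinary product of the factors by the product rule. Apply the argument of (1) to the second moment of each term. A tree that is glued to another factor must be paired with it, and so has no remaining legs. Thus the surviving terms pair some factors completely, giving their covariances, and join the others. This is the recursion that defines Gaussian Wick products.

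(3) Let $v$ be the node of $F$, and expand $Ff$ by the product rule. Every block contains a leaf of $v$.

Suppose first that every block is a pair of leaves of $v$. Apply move (a). If $v$ becomes diffuse, the term is $\approx0$. Otherwise, if some leaves of $v$ remain, we obtain a planted tree. If none remain, we obtain a multiple of $f(t)$. By Lemma A1, these multiples sum to $EF(t,t)+o(1)$.

In every other case, $v$ has a multiple edge to a site of valence at least four, or its edge to $t'$ lies on a cycle. Sites of degree two without legs arise only from pairs of leaves. Removing them merges other nodes into $v$ and preserves a cycle through $v$. The edge from $v$ to the root is a bridge, so $v$ still has degree at least four. The diagram is now reduced, and Lemma A2 shows that it is $\approx0$.

(4) Repeat this argument, treating $t'$ as one more leaf of $v$. ∎

By (1) and (2), a fresh vector is asymptotically orthogonal, at each label, to $\xi$ and to planted vectors. Applying (3) to $F^{\mathsf T}\phi F'$, for any bounded deterministic weight $\phi$, gives

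$$\sum_t\phi(t)E[(Ff)(t)(F'f')(t)]=\sum_tE[(F^{\mathsf T}\phi F')(t,t)]\;E[f(t)f'(t)]+o(L).\tag{18}$$

The analogous cross terms between $f$ and $\xi$ are $o(L)$. Thus, in second moments, fresh vectors may be replaced by noise that is independent of $\xi$ and independent between times, with the same covariance at each time. Since $\phi$ is arbitrary, the absolute errors sum over $t$ to $o(L)$.

The remaining expectations involve only filters and $\xi$, and their nodes merge into one. By Lemma A1, only pairings of legs with opposite signs survive. These are exactly the pairings of $\tilde\xi$ with its conjugate. Hence all these second moments agree asymptotically with those of the complex Gaussian network (4).

### A.3 Control of resonant frequencies

Write $\|v\|_*^2=L^{-1}E\sum_{t,i}|v_i^t|^2$. The norm of $\mathcal J$ is unbounded, so we must show that approximation errors do not concentrate on its largest modes.

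**Lemma A4.** *Let $x$ be the trajectory (1), set to zero after some time. Then $\|\mathcal J^{\mathsf T}\mathcal Jx\|_*=O(1)$.*

*Proof.* Pad all sequences with zeros outside $[1,P]$. Use the unitary Fourier transform on a cycle of length $4P$, and put $\hat J(\omega)=\sum_lJ^le^{-i\omega l}$. The entries of $\hat\xi$ and $\hat J$ are polynomials of degree at most two with bounded second moments. By hypercontractivity all their moments are bounded. Also, $\hat J_{ij}$ is the image of the vector $\hat\xi_i\overline{\hat\xi_j}$ under a linear map of bounded norm.

Let $\mathrm{cl}_K$ be a smooth odd map of $\mathbb C$ that commutes with conjugation, equals the identity on $|z|\le K$, and is bounded by $2K$. We take its first two derivatives bounded uniformly in $K$. Define $\hat J^K$ by applying $\mathrm{cl}_K$ first to $\hat\xi$ and then to the resulting entries of $\hat J$. Then $\|\hat J^K-\hat J\|_*$ decays faster than every power of $K$.

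Divide the times after $L$ into $n$ blocks of length at most $r_0L$, with $n$ bounded. For $K=2,4,8,\dots$ we define a trajectory $x^K$. In block $j$, its input is the inverse transform of $\hat J^K\,\mathrm{cl}_{K^{C_j}}(\hat x^K)$, where $x^K$ is restricted to earlier times. The sign function is replaced by $\tanh(K^{2e_j}\,\cdot)$, with $e_j=3^{n-j+1}$. We choose the constants $C_j$ inductively as follows.

For a vector $v$, let $\nabla v$ be the matrix of its changes under single flips of $\xi$ and of its derivatives in $\zeta$. For a smooth coordinatewise map $\psi$, the operator norms satisfy

$$\|\nabla\psi(v)\|\le C\bigl(\|\psi'\|_\infty\|\nabla v\|+\|\psi''\|_\infty\|\nabla v\|^2\bigr).$$

Indeed, the matrix of Taylor remainders has absolute row and column sums at most $C\|\psi''\|_\infty\|\nabla v\|^2$. Before block $j$, the norm $\|\nabla\hat x^K\|$ is therefore bounded by a fixed power of $K$. Choose $C_j$ so that it is $O(K^{C_j-1})$.

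Each $\hat x^K(\omega)$ is odd in $(\xi,\zeta)$, so it has mean zero. The logarithmic Sobolev inequality for signs and Gaussian variables shows that it is sub-Gaussian on the scale of this gradient bound (Boucheron et al., 2013, Chapter 5). The error from clipping it thus decays faster than every power of $K$.

Let $d_j=\|x^K-x^{2K}\|_*$, taken through block $j$. The two inputs in block $j$ differ in this norm by $O(Kd_{j-1})$, plus an error smaller than every power of $K$. The new noise is independent of both inputs and has a bounded density. Hence

$$d_j^2\le d_{j-1}^2+C\bigl(Kd_{j-1}+K^{-2e_j}\bigr),$$

and induction gives $d_j=O(K^{-e_j})$. At fixed $L$, we have $x^K\to x$ almost surely. Summing over dyadic $K$ gives $\|x-x^K\|_*=O(K^{-3})$, uniformly in $L$.

Finally consider $L^{-1}E\sum_\omega\|\hat J\|^4|\hat x|^2$. The frequencies with $K<\|\hat J\|\le2K$ contribute at most

$$CK^4\Bigl(\|x-x^K\|_*^2+\max_\omega E\bigl[|\hat x^K(\omega)|^2\mathbf 1_{\|\hat J(\omega)\|>K}\bigr]\Bigr)=O(K^{-2}).$$

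Those with $\|\hat J\|\le2$ contribute $O(1)$. Summing over $K$ completes the proof. ∎

### A.4 Proof of Theorem 1

Use the same blocks. We prove the following by induction on their number. For every $\varepsilon>0$ there are fresh vectors $f_i$ such that, on these blocks,

$$\limsup_L\frac1L\sum_t\bigl|Ef_i^tf_j^t-\delta_{ij}D(t/L)\bigr|\le\varepsilon,\qquad\limsup_L\|x-x'\|_*\le\varepsilon,\tag{19}$$

where $x'=(1-U\mathcal J)^{-1}(A\xi+f)$. The inverse is a finite sum of filters. For $t\le L$, we take $f=0$.

Assume (19) before a given block, set $x$ and $x'$ to zero from that block on, and put $u'=\mathcal Jx'$. By (18), $\limsup_L\|\mathcal J^{\mathsf T}\mathcal Jx'\|_*$ is bounded independently of $\varepsilon\le1$. Together with Lemma A4, this gives

$$\|u-u'\|_*^2\le\|x-x'\|_*\,\|\mathcal J^{\mathsf T}\mathcal J(x-x')\|_*\le C\varepsilon+o(1).$$

The filters that produce $u'$ have zero diagonal, by causality. Lemma A3 therefore gives $u_i'\approx\sum_js_{ij}\xi_j+z_i$, with $z_i$ planted. By (18) and (5), $s_{ij}$ and $Ez_iz_j$ differ from $\delta_{ij}s$ and $\delta_{ij}\sigma^2$ by $O(\varepsilon)+o(1)$ in absolute mean over $t$.

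On the new block, expand $\operatorname{sgn}(s\xi_i+z_i+T\zeta_i)$ in Hermite polynomials of $z_i+T\zeta_i$. The term of degree $k$ carries the factor $\xi_i^{k+1}$. Up to an error that vanishes with $\varepsilon$, the terms of degrees zero and one are $m\xi_i+U(z_i+T\zeta_i)$.

Define $f_i$ on this block as $UT\zeta_i$ plus the terms of degrees $2,\dots,K$, written as joins by Lemma A3(2). The variance of $z_i+T\zeta_i$ is bounded above and below. By Lemma A3(1), the truncation error is therefore small for large $K$ and $L$.

It follows that $x'=A\xi+Uu'+f$ is close to $\operatorname{sgn}(u'+T\zeta)$, and that the covariance of $f$ is close to $\delta_{ij}(1-m^2-U^2\sigma^2)$. Also,

$$E\bigl|\operatorname{sgn}(u_i^t+T\zeta_i^t)-\operatorname{sgn}(u_i'^t+T\zeta_i^t)\bigr|^2\le CT^{-1}E|u_i^t-u_i'^t|.$$

This proves (19) on the new block, with an error that tends to zero with $\varepsilon$.

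By construction, $E\xi_i^tx_i'^t$ is close to $m(t/L)$ in absolute mean over $t$. The sum over $t'$ of the covariances of $\xi_i^tx_i'^t$ and $\xi_j^{t'}x_j'^{t'}$ is a finite sum of connected diagrams without legs. It is $O(1)$ by Lemma A1. The time-averaged overlap of $x'$ thus has variance $O(1/L)$. Letting $\varepsilon\to0$ in (19) proves the theorem. ∎

## Appendix B. Derivation of the growth rate of the cross-talk noise

### B.1 Averaging over the order of the items

Let $S$ and $S'$ be the sets of the $k$ items before $\star$ and the $k'$ items after it. For a permutation $\pi$ of $S\cup S'$, put $j(\pi)=|\pi(S)\cap S'|$. Let $\rho$ range over the permutations that preserve $S$ and $S'$. Then

$$N^{-k-k'}\sum_\rho N^{\#(\rho^{-1}\pi)}=E\bigl[Y^kY'^{k'}Q^{j(\pi)}\bigr].\tag{20}$$

Here $Y,Y',Q$ are independent, $NY$ and $NY'$ are Gamma variables of shape $N$, and $\Pr(Q>q)=(1-q)^{N-1}$.

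To prove (20), assign one standard complex Gaussian vector $v\in\mathbb C^N$ to all items of $S$, and an independent vector $v'$ to all items of $S'$. Evaluate $E\prod_e\langle v_e,v_{\pi(e)}\rangle$ by Gaussian pairing. Then evaluate it using $Y=|v|^2/N$, $Y'=|v'|^2/N$ and the squared cosine $Q$ between the two vectors.

**Lemma B1.** *Suppose that no cycle of $\pi$ lies inside $S$ or $S'$, and that $j$, $k-j$ and $k'-j$ lie between $\varepsilon N$ and $N/\varepsilon$. Then the terms with $\#\rho=2$ carry a fraction $e^{-o(N)}$ of the sum in (20).*

*Proof.* Choose $\rho$ with probability proportional to its term, and write $\rho=\pi\omega$. The law of $\omega$ is invariant under conjugation by permutations that preserve $S$ and $\pi^{-1}(S)$. These two sets define four classes, of sizes $k-j$, $j$, $j$ and $k'-j$. After conditioning, we may write $\omega=\phi\omega_0\phi^{-1}$, where $\phi$ permutes each class uniformly.

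Follow the $\rho$-orbit of a given item for $\ell=\lfloor N^{1/4}\rfloor$ steps, revealing $\phi$ as needed. At an unrevealed item, there are two cases. If $\omega$ fixes it, the orbit follows $\pi$. Otherwise, except with probability $O(\ell/N)$, its image under $\omega$ is a uniform unrevealed item of some class. Except with probability $O(\ell^2/N)$, the next $\ell$ images of that item under $\pi$ then avoid all items revealed earlier.

Between these jumps, the orbit cannot complete a cycle of $\pi$, because it stays in $S$ or in $S'$. So it closes within $\ell$ steps with probability $O(\ell^3/N)$. Hence

$$E\#\rho=O(\ell^3+N/\ell)=O(N^{3/4}).$$

At least half of the sum therefore comes from permutations with $O(N^{3/4})$ cycles. Merge their cycles within $S$ and within $S'$ by transpositions. Each transposition changes the weight by at most a factor $N$, and can be undone in $O(N^2)$ ways. The total loss is $\exp O(N^{3/4}\log N)$. ∎

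When $U$ is constant, the delays within $S$ are exchangeable, as are those within $S'$. Removing $\star$ from $\pi$, and cutting $\gamma$ into cycles on $S$ and $S'$, changes $\#(\gamma^{-1}\pi)$ by at most four. In sums over $\pi$ whose other factors have this symmetry, we may therefore replace $N^{\#(\gamma^{-1}\pi)-n}$ by

$$\frac{N^{-k-k'}}{k!\,k'!}\sum_{\#\rho=2}N^{\#(\rho^{-1}\pi)},\tag{21}$$

at the cost of a factor polynomial in $N,k,k'$.

### B.2 Summing over cycles

Give each item the weight $xc(|r|)e^{-\lambda|r|}$, and each passage from $S$ to $S'$ the weight $q$. Give each cycle the weight $p\,\delta(\sum r)$.

Write $\delta$ as a Fourier integral. A run of consecutive items of $S$ then contributes $R(\lambda+i\nu)$, and a run of $S'$ contributes its conjugate. The cycles with $j$ runs of each kind contribute

$$p\,\frac{q^j}{j}\int|R(\lambda+i\nu)|^{2j}\frac{d\nu}{2\pi}.$$

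Cycles inside $S$ or $S'$ contribute nothing. By the exponential formula, the total weight of all permutations, divided by $k!\,k'!$ and summed over $k,k'$, is

$$\exp\bigl(N\Lambda(x,q,\lambda)\bigr).\tag{22}$$

The cycle through $\star$ carries no factor $p\,\delta$. Its items form a word in $S$ and $S'$, whose transfer matrix has largest eigenvalue $xC(\lambda)(1+\sqrt q)$. It therefore multiplies (22) by a factor that is locally bounded wherever $\Lambda<\infty$.

### B.3 Proof of Proposition 6

(1) In the term $k=k'$ of (7), replace $U(\cdot)$ by a constant $U$, replace $B_\pi$ by $2$, and replace all widths by zero. Retain the restriction $|l|+|l'|\le2\kappa N$. Call the result $V_k(U,N)$. Then $V_k(U_0,N)$ bounds the quantity in the proposition, and it vanishes for $k>\kappa N/r_0$.

Apply (21), enlarge the sum to all $\rho$, and use (20). Condition on $\sqrt{YY'}=y$ and $Q=q$. For any $\lambda\ge0$ with $\Lambda<\infty$, formula (22) bounds the conditional sum over $k$ by

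$$N^{O(1)}\exp N\bigl(\Lambda(Uy,q,\lambda)+2\lambda\kappa\bigr).$$

The same $\lambda$ can be used in a neighborhood of $(y,q)$. The pair $(\sqrt{YY'},Q)$ has large deviation rate $2I(y)-\log(1-q)$. Large $y$ is negligible, since the conditional sum is a polynomial in $y$ of degree $O(N)$ with nonnegative coefficients. A finite covering now gives

$$\sum_kV_k(U,N)\le\exp\bigl(N\Psi(\kappa;a,U)+o(N)\bigr).$$

Taking $U=U_1$, we obtain $V_k(U_0,N)\le(U_0/U_1)^{2k-2}e^{o(N)}$. This proves the claim for $k\ge\kappa N$.

For $k\le\kappa N$, the restriction on the delays is automatic. A term then depends on $N$ only through $N^{\#\pi+\#(\gamma^{-1}\pi)-n-1}$, whose exponent is nonpositive. Hence $V_k(U_0,N)\le V_k(U_0,\lceil k/\kappa\rceil)$, and the same bound proves the claim.

(2) Keep only the terms of (7) that contain $D$, and use $U\ge U_0$ and $D\ge T^2U_0^2$. Choose $(y,q)$ at which the expression in (13) is positive. Since $\Lambda$ is nondecreasing in $q$, we may take $q>0$. Put $x=U_0y$.

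The infimum over $\lambda$ is attained at a point where $\Lambda<\infty$. Indeed,

$$-\partial_\lambda\Lambda\ge2r_0a\int\frac{q|R|^2}{1-q|R|^2}\frac{d\nu}{2\pi},$$

and this diverges at the boundary of the domain, where $1-q|R|^2=O(\nu^2)$. At the minimizer, $-\partial_\lambda\Lambda\le2\kappa$, with equality unless $\lambda=0$.

Normalize the weights in (22) at this minimizer. The cycles then form a Poisson process whose intensity is $N$ times a fixed finite measure, under which the cycle length has an exponential moment. With probability tending to one:

- the hypotheses of Lemma B1 hold;
- no cycle has more than $\sqrt N$ items;
- $|l|=|l'|=-\tfrac12N\partial_\lambda\Lambda+o(N)<\kappa'N$.

On this event the widths sum to $O(N)$, and each is $o(p)$. Restoring them costs only a constant factor. After removing the weight $e^{-\lambda(|l|+|l'|)}$, these configurations have total weight at least $\exp(N(\Lambda+2\lambda\kappa)-o(N))$.

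Finally,

$$E[Y^kY'^{k'}Q^j]\ge y^{k+k'}q^j\exp\bigl(-2NI(y)+N\log(1-q)-o(N)\bigr).$$

Combine this with (20), (21) and Lemma B1. The selected terms have at least two cycles, so they give a lower bound on $\sigma^2(\tau)$. Its exponential rate is the positive value chosen in (13). ∎
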